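# A Short Convergence Proof for Two Inertial Spectral Algorithms for Constrained Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Aji, Khudur, Dawaki, Oladejo and Arora introduced two inertial spectral algorithms for nonlinear equations with convex constraints. We give a short proof of their global convergence theorem under the same suppositions: the mapping is monotone and Lipschitz continuous, and it has a zero in the closed convex constraint set. The proof shows directly that each update decreases the squared distance to every solution by an explicit function of the current residual. It needs no boundedness of any sequence, no upper bound on the spectral parameter, no subsequences and no argument by contradiction. It treats both algorithms at once and gives $\lim\|H(x_k)\|=0$ for every infinite run, where the original statement has a lower limit.

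**MSC:** 65H10, 90C56, 47H05

**Keywords:** Monotone Equations; Spectral Gradient Method; Inertial Step; Hyperplane Projection; Global Convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of $\mathbb R^n$, and $H:\mathbb R^n\to\mathbb R^n$ is a mapping. We consider the problem

$$\text{find } x\in C \text{ such that } H(x)=0. \tag{1.1}$$

The problem is called monotone when

$$\langle H(x)-H(y),x-y\rangle\ge 0\qquad\text{for all }x,y\in\mathbb R^n. \tag{1.2}$$

Large problems of this kind occur, for example, in compressive sensing [1].

Many derivative-free methods for (1.1) descend from the work of Solodov and Svaiter [2]. A line search from $x_k$ finds a point $z_k$ such that the hyperplane through $z_k$ with normal $H(z_k)$ separates $x_k$ from the solutions. The iterate is then projected onto that hyperplane. Zhang and Zhou [3] combined this scheme with the spectral steps of Barzilai and Borwein [4]. Yu et al. [5] treated convex constraints, and Zheng et al. [6] modified the spectral parameter.

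Aji et al. [7] evaluate the spectral parameter at inertial points $w_k$ in the sense of Polyak [8]. Given $r>0$ and $\mu\in(0,1)$, put

$$s_k=w_k-w_{k-1},\qquad y_k=H(w_k)-H(w_{k-1})+rs_k,$$

$$\theta_k=1-\mu\,\frac{\langle H(x_k),s_k\rangle^2}{\max\{\|H(x_{k-1})\|,\|H(x_k)\|\}^2\,\|s_k\|^2}.$$

Their algorithms search along $d_k=-\lambda_kH(x_k)$, with

$$\lambda_k=\theta_k\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}\quad\text{(IMSGP1)},\qquad \lambda_k=\theta_k\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}\quad\text{(IMSGP2)}. \tag{1.3}$$

Both use the line search of Awwal et al. [9], which contains the weight $\varphi(\|H(z_k)\|)$, where

$$\varphi(u)=\min\{1,u^{1/c}\},\qquad c\ge1. \tag{1.4}$$

The main result of [7], Theorem 2.8 together with Remark 2.9, states that $\liminf_{k\to\infty}\|H(x_k)\|=0$ if $H$ is monotone and Lipschitz continuous and (1.1) has a solution.

The usual proof of such a statement is indirect. One bounds the iterates, the directions, the trial points and their residuals, deduces that $\|x_k-z_k\|\to0$, and derives a contradiction from a positive lower bound on $\|H(x_k)\|$. See [7, 10, 11] for arguments of this type and [12] for a unified treatment of several line searches.

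A more direct strategy is to bound the progress of one step from below by the residual. This idea belongs to the projection and contraction methods of He [13] and of Solodov and Tseng [14]. For unconstrained equations, Kimiaei et al. [15] obtained a residual rate for the hyperplane method with an unweighted line search and rescaled directions. Yoon et al. [16] study the same projection step as an extragradient method with a Polyak-type step size.

The obstacle to the direct strategy in [7] is that the weight (1.4) is evaluated at $z_k$ and can be arbitrarily small. We remove it by observing that $\varphi(u)$ is nondecreasing while $\varphi(u)/u$ is nonincreasing. This moves the weight from $z_k$ to $x_k$ in one line. Under the three suppositions above, we obtain the following.

- For both algorithms there is an explicit $\beta>0$ such that every update and every solution $x^*$ satisfy
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\beta\,\|H(x_k)\|^2\varphi(\|H(x_k)\|)^2 .$$
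- Summation gives $\|H(x_k)\|\to0$ along every infinite run, which contains the theorem of [7].
- With a tolerance $\varepsilon\in(0,1]$, both algorithms stop after $O(\varepsilon^{-2-2/c})$ updates.

Section 2 states the algorithms and gives the whole proof. Section 3 compares it with earlier arguments, and Section 4 concludes.

## 2. The algorithms and their convergence

We use two standard notions.

**Definition 2.1.** The projection $P_C(x)$ is the point of $C$ nearest to $x$. It satisfies

$$\|P_C(x)-y\|\le\|x-y\|\qquad\text{for all }x\in\mathbb R^n,\ y\in C. \tag{2.1}$$

**Definition 2.2.** The mapping $H$ is $L$-Lipschitz, where $L>0$, if $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

The two methods differ only in the choice made in (1.3), so we state them together.

---

**Algorithms IMSGP1 and IMSGP2** [7]

**Input:** $x_{-1},x_0\in C$; $\sigma,\mu,\varsigma\in(0,1)$; $\Gamma\in(0,2)$; $r,\kappa>0$; $c\ge1$; $\alpha_k\in(0,1)$ with $\alpha_k\to0$; $Tol\ge0$.

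**Step 0.** Put $k=0$ and $w_0=x_0+\alpha_0(x_0-x_{-1})$.

**Step 1.** Stop if $\|H(x_k)\|\le Tol$. Otherwise put $d_k=-\lambda_kH(x_k)$, where $\lambda_0=1$ and $\lambda_k$ is given by (1.3) for $k\ge1$.

**Step 2.** Put $z_k=x_k+\Theta_kd_k$, where $\Theta_k$ is the first $\Theta$ among $\kappa,\kappa\varsigma,\kappa\varsigma^2,\dots$ for which

$$-\langle H(x_k+\Theta d_k),d_k\rangle\ge\sigma\Theta\|d_k\|^2\,\varphi(\|H(x_k+\Theta d_k)\|). \tag{2.2}$$

**Step 3.** Stop if $H(z_k)=0$. Otherwise perform the update

$$x_{k+1}=P_C\left[x_k-\Gamma\,\frac{\langle H(z_k),x_k-z_k\rangle}{\|H(z_k)\|^2}\,H(z_k)\right]. \tag{2.3}$$

**Step 4.** Put $w_{k+1}=x_{k+1}+\alpha_k(x_{k+1}-x_k)$, increase $k$ by one and return to Step 1.

---

**Remark 2.3.** We have fixed the following conventions.

(i) The formulas in [7] write $w_{k+1}-w_k$ for $s_k$. Since $w_{k+1}$ is not yet available when $d_k$ is formed, we use the two latest inertial points. The proof works for any two distinct points, so the indexing does not matter. The case $s_k=0$ is excluded in [7], and we cover it by putting $\lambda_k=1$.

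(ii) Step 2 takes the first admissible trial step, as the proof of [7, Lemma 2.7] does.

(iii) We also allow $Tol=0$, because the convergence theorem concerns runs that do not stop.

The suppositions are those of [7]:

- $(Q_1)$ $H$ is monotone.
- $(Q_2)$ $H$ is $L$-Lipschitz.
- $(Q_3)$ Problem (1.1) has a solution, that is, $H$ has a zero in $C$.

The zero must be taken in $C$, as it is when (2.1) is applied in [7]. For $H(x)=x$ and $C=[1,\infty)$, every iterate has residual at least $1$.

All constants below depend only on $L$ and the input parameters:

$$a=\min\Big\{1,\frac{(1-\mu)r}{(L+r)^2}\Big\},\qquad \tau=\min\Big\{\kappa a,\frac{\varsigma}{L+\sigma}\Big\},\qquad \eta=\frac{\sigma\tau^2}{1+L\tau},\qquad \beta=\Gamma(2-\Gamma)\eta^2 .$$

**Lemma 2.4.** *Under $(Q_1)$ and $(Q_2)$, both algorithms have $\lambda_k\ge a$.*

*Proof.* If $k=0$ or $s_k=0$, then $\lambda_k=1$. Otherwise $(Q_1)$ gives $\langle s_k,y_k\rangle\ge r\|s_k\|^2>0$, and $(Q_2)$ gives $\|y_k\|\le(L+r)\|s_k\|$. By the Cauchy–Schwarz inequality, $\theta_k\ge1-\mu$ and

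$$\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}\ge\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}\ge\frac{r}{(L+r)^2}.\qquad\blacksquare$$

The next lemma bounds the distance from $x_k$ to the separating hyperplane from below.

**Lemma 2.5.** *Suppose that $(Q_2)$ holds, $H(x_k)\neq0$ and $\lambda_k\ge a$. Then Step 2 terminates. If $H(z_k)\ne0$, then*

$$\delta_k:=\frac{\langle H(z_k),x_k-z_k\rangle}{\|H(z_k)\|}\ \ge\ \eta\,\|H(x_k)\|\,\varphi(\|H(x_k)\|). \tag{2.4}$$

*Proof.* Write $h=H(x_k)$. For a trial step $\Theta$, put $t=\Theta\lambda_k$ and $g=H(x_k-th)$. After division by $\lambda_k$, the test (2.2) reads

$$\langle g,h\rangle\ge\sigma t\|h\|^2\varphi(\|g\|). \tag{2.5}$$

By $(Q_2)$ we have $\|g-h\|\le Lt\|h\|$, and therefore

$$\langle g,h\rangle\ge(1-Lt)\|h\|^2,\qquad \|g\|\le(1+Lt)\|h\|. \tag{2.6}$$

Since $\varphi\le1$, the first inequality shows that every $t\le1/(L+\sigma)$ passes (2.5). So the search terminates. The accepted $t$ either equals $\kappa\lambda_k$ or follows a rejected value $t/\varsigma>1/(L+\sigma)$. In both cases $t\ge\tau$.

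Now let $t$ be the accepted value, so that $g=H(z_k)$. The function $\varphi$ is nondecreasing, and $\varphi(u)/u=\min\{u^{-1},u^{1/c-1}\}$ is nonincreasing because $c\ge1$. The second inequality in (2.6) thus gives

$$\frac{\varphi(\|g\|)}{\|g\|}\ge\frac{\varphi\big((1+Lt)\|h\|\big)}{(1+Lt)\|h\|}\ge\frac{\varphi(\|h\|)}{(1+Lt)\|h\|}. \tag{2.7}$$

Combining (2.5) and (2.7),

$$\delta_k=\frac{t\langle g,h\rangle}{\|g\|}\ge\frac{\sigma t^2}{1+Lt}\,\|h\|\,\varphi(\|h\|).$$

The factor $\sigma t^2/(1+Lt)$ increases with $t$, and $t\ge\tau$, so (2.4) follows. $\blacksquare$

**Theorem 2.6.** *Suppose that $(Q_1)$–$(Q_3)$ hold, and let $x^*$ be any solution of (1.1). Every update of IMSGP1 or IMSGP2 satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\beta\,\|H(x_k)\|^2\varphi(\|H(x_k)\|)^2. \tag{2.8}$$

*Consequently, if the algorithm does not stop, then $\lim_{k\to\infty}\|H(x_k)\|=0$.*

*Proof.* By Lemmas 2.4 and 2.5, (2.4) holds at every update. Put $v=H(z_k)/\|H(z_k)\|$, so that $x_{k+1}=P_C[x_k-\Gamma\delta_kv]$. By $(Q_1)$ and $H(x^*)=0$, we have $\langle v,z_k-x^*\rangle\ge0$, that is, $\langle v,x_k-x^*\rangle\ge\delta_k$. Since $\delta_k>0$, (2.1) gives

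$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\Gamma\delta_kv\|^2\le\|x_k-x^*\|^2-\Gamma(2-\Gamma)\delta_k^2 .$$

Inserting (2.4) proves (2.8). Summing over all updates,

$$\sum_k\|H(x_k)\|^2\varphi(\|H(x_k)\|)^2\le\frac{\|x_0-x^*\|^2}{\beta}. \tag{2.9}$$

In an infinite run the terms of this series tend to zero. As $u\varphi(u)$ is positive and increasing for $u>0$, it follows that $\|H(x_k)\|\to0$. $\blacksquare$

This completes the proof of the theorem of [7] for both algorithms. The same inequality has two further consequences.

**Corollary 2.7.** *Under $(Q_1)$–$(Q_3)$, the following hold for both algorithms.*

(i) *If $Tol=\varepsilon\in(0,1]$, the algorithm stops, in Step 1 or Step 3, after at most $\beta^{-1}\|x_0-x^*\|^2\varepsilon^{-2-2/c}$ updates. Here $x^*$ is any solution of (1.1).*

(ii) *If the algorithm does not stop, then $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* (i) An update occurs only when $\|H(x_k)\|>\varepsilon$, so each term in (2.9) is at least $\varepsilon^{2+2/c}$.

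(ii) By (2.8), $\{x_k\}$ is bounded, so it has a cluster point $\bar x\in C$. Theorem 2.6 and continuity give $H(\bar x)=0$. By (2.8) with $x^*=\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. $\blacksquare$

**Remark 2.8.** The inertial points and the formulas (1.3) enter only through Lemma 2.4. Under $(Q_1)$–$(Q_3)$, Theorem 2.6 therefore holds for any rule with $\inf_k\lambda_k>0$, on taking $a$ to be this infimum. This includes rules for which $\lambda_k$ is unbounded. In particular, the conditions on $\alpha_k$ are not needed.

## 3. Comparison with earlier proofs

Three ingredients of Section 2 are standard. The projection estimate in Theorem 2.6 is that of Solodov and Svaiter [2], with a relaxation factor. The lower bound on a backtracking step from Lipschitz continuity appears, for instance, in [11, Lemma 7]. The estimates in Lemma 2.4 are the usual ones for spectral quotients and are also used in [7].

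What we add is the comparison (2.7) and the resulting bound (2.4). The usual proof controls the denominator $\|H(z_k)\|$ in $\delta_k$ by a constant. To find that constant, it must first bound the iterates, the spectral parameters, the directions and the trial points. Here the denominator is compared with $\|H(x_k)\|$ within the same iteration. The loss $1+Lt$ is absorbed by the factor $t^2$, so long steps need no control. The table shows what this removes.

| Ingredient | Proof in [7] | Present proof |
|---|---|---|
| Spectral parameter | Upper and lower bounds for each algorithm | One common lower bound |
| Boundedness of $x_k$, $w_k$, $H(x_k)$, $d_k$, $z_k$, $H(z_k)$ | Proved in turn | Not used |
| The limit $\Theta_k\Vert d_k\Vert\to0$ | Intermediate result | Not used |
| Existence and size of the step | Two arguments | One inequality |
| Final step | Contradiction, giving a lower limit | Summation, giving a limit |

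The argument of Jin et al. [10, Lemma 4.2 and Theorem 4.1] also passes through boundedness and vanishing steps, and then extracts subsequences. So does that of Hamiss et al. [11, Theorem 1]. These compactness arguments dispense with Lipschitz continuity once suitable two-sided bounds on the directions are available. In the present theorem Lipschitz continuity is a hypothesis, so nothing is lost by avoiding them.

Kimiaei et al. [15] obtain an $O(\varepsilon^{-2})$ iteration bound, which is better than Corollary 2.7(i). Their setting is different: there is no constraint, the directions are rescaled to be comparable with the residual, and the line search has no weight.

The weight in (2.2) cannot simply be discarded. Inequality (2.25) of [7] does so, and asserts that

$$\sigma\Theta_k^2\|d_k\|^2\le|\langle H(z_k),\Theta_kd_k\rangle|.$$

Take $C=\mathbb R$, $H(x)=x$, $x_0=1$, $\kappa=3/4$, $\sigma=1/2$ and $c=1$. The first trial gives $z_0=1/4$, and it passes (2.2) because $1/4\ge3/32$. The asserted inequality then reads $9/32\le6/32$, which is false. Also, the maximum in [7, (2.47)] should be a minimum. Neither point affects the truth of the theorem, and Section 2 uses neither inequality.

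## 4. Conclusion

For a monotone Lipschitz mapping with a zero in the closed convex constraint set, the convergence of IMSGP1 and IMSGP2 follows from the one-step inequality (2.8). Its proof needs only a lower bound on the spectral parameter, the Lipschitz estimate between $x_k$ and a trial point, and the hyperplane projection estimate. The same inequality gives convergence of the whole sequence in an infinite run and an explicit bound on the number of updates for a tolerance in $(0,1]$.
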